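# The Worst-Case Price of Marginal Inference in Poisson Log-Normal Networks: Order, Degree, and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks in the Poisson log-normal (PLN) model are often estimated from low-dimensional marginals, because the full likelihood is a high-dimensional integral. We show that this can cost a factor nearly quadratic in the degree of the network, even with marginals of more than polylogarithmic order. We consider single-population models whose latent means and variances are bounded by $L$ and whose latent covariance is at least $I/L$, with no bound on its largest eigenvalue. For $L\ge36$ and all large $D$, we construct such a model of maximum degree at most $D$ with the following property. Every regular asymptotically linear estimator of one precision entry that uses marginals of order at most $\exp\sqrt{\log D/(2L)}$ has asymptotic variance at least $D^{2-70/L}$. Throughout the class, pairs achieve variance $O(D^2)$ and the full likelihood achieves $O(1)$, with constants depending only on $L$. We also prove a finite-sample version of the separation for testing one edge.

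## 1. Introduction

The PLN model (Aitchison & Ho, 1989) describes counts as Poisson measurements of a latent Gaussian vector, whose precision matrix defines a network. Several methods avoid its likelihood by looking at a few coordinates at a time. Xiao et al. (2022) use second moments, and Stoehr & Robin (2024) use composite likelihoods on blocks. Huang et al. (2025) observe that the model is *marginally recoverable*: its bivariate marginals determine its parameters. They prove an entrywise rate of order $\sqrt{\log p/n}$ for their maximum marginal likelihood estimator (MMLE) of the covariance, and propose marginals of higher order $d$ as an extension. The sample size in their network guarantee grows at least quadratically with the maximum degree. *These results do not say whether this cost comes from the counts, from the estimator, or from the use of marginals.*

Existing evidence suggests that marginals lose little. They lose nothing for an unrestricted Gaussian model (Mardia et al., 2009). Simulations for ordinal factor models find mostly negligible differences from the full likelihood (Forero & Maydeu-Olivares, 2009), and low-order moments are almost efficient in Gaussian latent-variable models at low signal-to-noise ratio (Balanov et al., 2026). The closest negative results concern particular composite likelihoods. Cox & Reid (2004) show that the efficiency of the pairwise likelihood decays with dimension in an equicorrelated Gaussian model; see also Xu et al. (2016). *In a Gaussian model, however, the full score is itself a sum of functions of pairs, so a better use of the same pairs removes the loss.*

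We exhibit a loss that no weighting or choice of marginal statistics removes. The results below concern the class described in the abstract.

1) For $L\ge36$ and large $D$, we construct a network on which every order $d\le\exp\sqrt{\log D/(2L)}$ has variance at least $D^{2-70/L}$ for one precision entry (Theorem 4.1). This range of $d$ eventually exceeds every power of $\log D$.

2) The counts are not responsible. Their Fisher information is at least a constant multiple of that of the latent vector, uniformly in the dimension and in the largest eigenvalue (Theorem 4.2).

3) The MMLE has variance $O(D^2)$ (Proposition 4.3). Hence, in the worst case, no method of these orders improves on it by more than a factor $O(D^{70/L})$.

Our statistics are the low coordinate degree functions of Hopkins (2018). Kunisky (2024) analyzes them under product null distributions, whereas our null is strongly dependent. As in Sohn & Wein (2025), our bound is certified by a function of the latent variables. We also use the symmetrization of Minsky & Papert (1969) and interpolation at perfect squares (Špalek, 2008). On the positive side, Huang et al. (2025, Theorem A.5) show that the information is nonsingular, without a uniform bound, and Cui & Xu (2026) prove oracle efficiency of the full likelihood in high-dimensional factor models. Theorem 4.2 assumes no factor structure.

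## 2. Marginal Estimation in the PLN Model

Let $\vartheta=(\mu,\Sigma)$, $\Theta=\Sigma^{-1}$, and

$$X\sim N_p(\mu,\Sigma),\qquad Y\mid X\sim\prod_{j=1}^p\mathrm{Poisson}(e^{X_j}).$$

A known common sequencing depth is absorbed into $\mu$. We call coordinates *genes* and independent copies of $Y$ *cells*. Genes $j\ne k$ are adjacent if $\Theta_{jk}\ne0$. For $L\geq 1$, define

$$\mathcal C_p(L)=\{\vartheta:\ |\mu_j|\le L,\ \sigma_{jj}\le L\text{ for all }j,\ \Sigma\succeq L^{-1}I\}.$$

Write $I_X$ and $I_Y$ for the Fisher information matrices of $X$ and $Y$, and $\ell$ for the log-likelihood of $Y$. The symbol $\|\cdot\|_s$ denotes the $L^s$ norm of a random variable, and $|\cdot|$ the Euclidean norm. Positive constants $c,C$ depend only on $L$.

**Definition 2.1** (Order). An *elementary statistic of order $d$* is a finite sum of bounded functions of $Y$, each depending on at most $d$ genes. The space $\mathcal V_d$ is the closure of these statistics in $L^2(P_\vartheta)$.

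**Definition 2.2** (Best variance of order $d$). For a precision entry $\Theta_{jk}$, set

$$v_d(\Theta_{jk})=\inf\{ET^2:\ T\in\mathcal V_d,\ ET=0,\ E[T\,\nabla_\vartheta\ell]=\nabla_\vartheta\Theta_{jk}\}.$$

The constraints hold for the influence function of every regular asymptotically linear estimator of $\Theta_{jk}$. So $v_d$ bounds from below the asymptotic variance of every such estimator with influence function in $\mathcal V_d$, as $n\to\infty$ with $p$ fixed. Under the usual regularity conditions, this covers:

- the inverse of the MMLE;
- composite likelihoods on at most $d$ genes, with arbitrary weights;
- optimally weighted moment methods on at most $d$ genes.

The value $v_p$ is the Cramér–Rao bound of the full likelihood. If $X$ were observed, pairs would attain the Cramér–Rao bound $\Theta_{jj}\Theta_{kk}+\Theta_{jk}^2$, which lies in $[L^{-2},2L^2]$.

## 3. An Edge Hidden from Marginals

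Fix $L\ge36$ and put $\beta=1/L$. Given a large $D$ and $p>D$, let $m$ be the largest integer such that

$$r=\lceil m^{17\beta}\rceil,\qquad N=2rm$$

satisfy $N\le D-1$. As $D\to\infty$ we have $N/D\to1$, and eventually $m\ge\sqrt D$.

**Example 3.1.** Besides genes 1 and 2, take $r$ modules of $2m$ genes each. Within each module, give $m$ genes the sign $\epsilon_j=1$ and the others $\epsilon_j=-1$. Put

$$M_t=\begin{pmatrix}2&1&1\\1&2&1\\1&1&1+t\end{pmatrix},\qquad \det M_t=1+3t.$$

For $0\le t\le1/4$, draw independently

$$(X_1,X_2,H)\sim N(0,M_{t-\beta}),\qquad \xi\sim N\big(0,\tfrac18(I_r-\tfrac1r\mathbf 1\mathbf 1^\top)\big),\qquad F_a\sim N(0,1),\qquad Z_j\sim N(0,\beta).$$

For gene $j$ in module $a$, set

$$X_j=F_a+\epsilon_jW_a+Z_j,\qquad W_a=\xi_a+H/\sqrt N.$$

The remaining $p-N-2$ latent coordinates are independent standard normals. Denote the resulting parameter by $\vartheta_t=(0,\Sigma_t)$.

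Let $w_j=\epsilon_j/\sqrt N$ on the modules and $w_j=0$ elsewhere.

**Proposition 3.2.** *The parameter $\vartheta_t$ lies in $\mathcal C_p(L)$, and its network has maximum degree at most $D$. Moreover,*

$$\Sigma_t=\Sigma_0+tww^\top,\qquad w^\top\Sigma_0^{-1}w=3,\qquad \Theta_{12}(t)=-\frac{t}{1+3t}.$$

Thus genes 1 and 2 are adjacent exactly when $t>0$. The parameter $t$ is visible through $\sum_aW_a$, in which the $\xi_a$ cancel. Omitting even one module destroys this cancellation. Among many modules, some have a low expression level $F_a$, and we show that a statistic of low order cannot treat such a module very differently from one with no counts at all.

## 4. Theoretical Properties

**Theorem 4.1** (Lower bound for marginals). *Let $L\ge36$. There is $D_0(L)$ such that the following holds in Example 3.1 whenever $D\ge D_0$, $p>D$ and*

$$1\le d\le\exp\sqrt{\frac{\log D}{2L}}.\tag{1}$$

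*For every $T\in\mathcal V_d$, defined at $\vartheta_0$, and every $t\in[0,1/4]$,*

$$|E_tT-E_0T|\le t\,D^{-1+35/L}\sqrt{\operatorname{Var}_0T}.\tag{2}$$

*Consequently, $v_d(\Theta_{12})\ge D^{2-70/L}$ at $\vartheta_0$.*

Only the direction $t$ is used, so the bound persists when all other features of the model are known.

**Theorem 4.2** (Information in the counts). *For every $L\ge1$ there is $c>0$ such that, for all $p$ and all $\vartheta\in\mathcal C_p(L)$,*

$$c\,I_X\preceq I_Y\preceq I_X.$$

*In particular, $v_p(\Theta_{jk})\le C$ for all $j,k$.*

**Proposition 4.3** (Upper bound for pairs). *Suppose that $\vartheta\in\mathcal C_p(L)$ has maximum degree at most $D$. Then the influence function of every entry of the inverse MMLE has variance at most $C(D+1)^2$. Hence $v_d(\Theta_{jk})\le C(D+1)^2$ for $d\ge2$.*

For $L\ge36$, large $D$, $p>D$ and $d\ge2$ satisfying (1), these results give

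$$c\,D^{2-70/L}\ \le\ \sup\frac{v_d(\Theta_{jk})}{v_p(\Theta_{jk})}\ \le\ C\,D^2.$$

The supremum is over all entries and all models in $\mathcal C_p(L)$ of maximum degree at most $D$. The separation also holds at finite sample sizes.

**Corollary 4.4** (Testing one edge). *For $L\ge36$ there are $t_0\in(0,1/4]$ and $n_0$, depending only on $L$, such that the following hold in the setting of Theorem 4.1.*

*(i) With $n_0$ cells, the likelihood ratio test of $\vartheta_0$ against $\vartheta_{t_0}$ has both error probabilities at most $0.01$.*

*(ii) Let $T$ be a statistic of $n$ cells that is a finite sum of square-integrable terms, each involving at most $d$ genes from each cell. Then*

$$(E_{t_0}T-E_0T)^2\le\big\{\exp(nD^{-2+70/L})-1\big\}\operatorname{Var}_0T.$$

Such statistics therefore need $n$ of order at least $D^{2-70/L}$ to shift by one null standard deviation. They include all polynomials of degree at most $d/2$ in the empirical bivariate cell frequencies.

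## 5. Discussion

Marginal recoverability ensures that pairs identify the network, but it does not make low-order marginals efficient. In the PLN model they can lose almost a factor $D^2$, even with a single population and even though the counts retain a constant fraction of the latent information.

The lower bound has three limitations. First, the exponent approaches 2 only as $L$ grows, that is, as the gene-specific variance becomes small relative to the shared factors. We have not optimized 70 or $D_0$. Second, the largest eigenvalue of $\Sigma_t$ grows with $D$, though not with $p$. The two-sided eigenvalue condition of Huang et al. (2025, Condition A.3) thus holds only with a constant depending on $D$. Third, the bound covers the estimators of Definition 2.2 and the statistics of Corollary 4.4. It does not cover every nonregular function of the marginal tables.

We leave open whether order $\exp(C\sqrt{\log p})$ always suffices for efficiency up to a constant.

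## A. Theoretical Results and Proofs

### A.1. Proof of Proposition 3.2

The signs balance within each module and $\sum_a\xi_a=0$. Hence $w^\top X=H+w^\top Z$, and

$$(X_1,X_2,w^\top X)\sim N(0,M_t).$$

The projection of $X$ onto the orthogonal complement of $\operatorname{span}(\mathbf e_1,\mathbf e_2,w)$ is a function of $F$, $\xi$, $(I-ww^\top)Z$ and the remaining genes. It is independent of the triple above. Its covariance does not depend on $t$ and is at least $\beta I$ on that complement.

So $\Sigma_t$ is block diagonal for this orthogonal decomposition, with first block $M_t\succeq M_0\succeq(2-\sqrt3)I$. This gives $\Sigma_t\succeq\beta I$, and inverting $M_t$ gives the three identities. All variances are at most 2. Only $N+2\le D+1$ genes can have neighbors. ∎

### A.2. Proofs for Theorem 4.1

Here $o(1)$ refers to $D\to\infty$ with $L$ fixed, uniformly over $d$ satisfying (1). Since $m\ge\sqrt D$, condition (1) implies

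$$\log d\le\sqrt{\beta\log m},\qquad\text{and hence}\qquad d=m^{o(1)}.$$

#### A.2.1. Lemmas

**Lemma A.1.** *For every $K\ge1$ there are $c_1,\dots,c_K\in[-2,2]$ such that $Q(0)=\sum_{i=1}^Kc_iQ(i^2)$ for all polynomials $Q$ of degree less than $K$.*

*Proof.* The Lagrange weights are

$$c_i=\prod_{l\ne i}\frac{l^2}{l^2-i^2}=(-1)^{i+1}\frac{2\,(K!)^2}{(K-i)!\,(K+i)!}.\qquad∎$$

**Lemma A.2.** *Let $\Gamma\succ0$ and $\alpha=t\,b^\top\Gamma^{-1}b\geq 0$. The likelihood ratio of $N(0,\Gamma+tbb^\top)$ to $N(0,\Gamma)$ is*

$$\mathcal G_\alpha=(1+\alpha)^{-1/2}\exp\Big(\frac{\alpha\zeta^2}{2(1+\alpha)}\Big),$$

*where $\zeta$ is standard normal under $N(0,\Gamma)$. It is square integrable for $\alpha<1$. For $\alpha\le1/8$,*

$$\|\mathcal G_\alpha-1\|_4\le C\alpha,\qquad \big\|\mathcal G_\alpha-1-\tfrac\alpha2(\zeta^2-1)\big\|_2\le C\alpha^2.$$

*Proof.* Whitening reduces the ratio to one dimension. For $\alpha\le1/8$, its first two derivatives in $\alpha$ are bounded by $C(1+\zeta^4)e^{\zeta^2/16}$, which lies in $L^4$. Apply Taylor's theorem. ∎

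The next lemma is the main step. It reproduces the value of a statistic at a silent module by a signed reweighting of the true distribution. The exponent in the cost does not grow with $d$ in the range (1).

**Lemma A.3** (Silencing a module). *Consider one module, with level $F$, contrast $W$ and counts $Y\in\mathbb N^{2m}$. There are a number $B=m^{16\beta+o(1)}\geq 1$ and a function $R=R(F,Y,W)$ such that*

$$E[Rf(Y)\mid W]=f(0)\quad\text{for every elementary $f$ of order $d$},\qquad E[R^2\mid W]\le Be^{W^2}.$$

*Proof.* *Step 1: one gene.* Let $k=\lceil\sqrt{\log m/\beta}\rceil$. For $Z\sim N(0,\beta)$, write

$$\pi_z(y)=\frac1{y!}E\big[e^{-ze^Z}(ze^Z)^y\big],\qquad \tilde\pi_z(y)=\sum_{0\le l<k-y}\frac{(-1)^lz^{y+l}e^{\beta(y+l)^2/2}}{y!\,l!}.$$

Then $\tilde\pi_z(y)$ is a polynomial in $z$ of degree less than $k$, and it vanishes for $y\ge k$. Also $\tilde\pi_0=\delta_0$, and $\sum_y\tilde\pi_z(y)=1$ by the binomial theorem.

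Let $0<z\le1$. Taylor's remainder for the exponential gives, for $y<k$,

$$|\tilde\pi_z(y)-\pi_z(y)|\le z^ke^{\beta k^2/2}/y!.$$

Restricting the expectation to $0\le Z\le1$ gives $\pi_z(y)\ge\frac13e^{-e}z^y/y!$. The $k$-th factorial moment gives $\sum_{y\ge k}\pi_z(y)\le z^ke^{\beta k^2/2}$. Therefore

$$\sum_y\frac{\tilde\pi_z(y)^2}{\pi_z(y)}-1=\sum_y\frac{(\tilde\pi_z(y)-\pi_z(y))^2}{\pi_z(y)}\le Cz^ke^{\beta k^2}.$$

If $z\le e^{-2\beta k}$, the right side is at most $Ce^{-\beta k^2}\le C/m$.

*Step 2: the module at a fixed level.* Given $(F,W)$, the counts are independent with laws $\pi_{z_j}$, where $z_j=e^{F+\epsilon_jW}$. Put

$$\Lambda=\prod_{j=1}^{2m}\frac{\tilde\pi_{z_j}(Y_j)}{\pi_{z_j}(Y_j)}.$$

By Step 1,

$$E[\Lambda^2\mid F,W]\le(1+C/m)^{2m}\le e^{2C}\qquad\text{when }F\le-2\beta k-|W|.\tag{3}$$

Each term of $f$ involves at most $d$ genes, and the other factors of $\Lambda$ have conditional mean one. Thus, for fixed $W$,

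$$E[\Lambda f(Y)\mid F,W]=Q(e^F),$$

where $Q$ is a polynomial of degree less than $K=dk$ with $Q(0)=f(0)$.

*Step 3: extrapolation in the level.* Let $\varphi$ be the standard normal density, and take $c_i$ from Lemma A.1. Set

$$s=2\beta k+2\log K+|W|,\qquad J_i=[\,2\log i-s-1,\ 2\log i-s\,],\qquad R=\frac{\Lambda}{\varphi(F)}\sum_{i=1}^Kc_i\mathbf 1\{F\in J_i\}.$$

Applying Lemma A.1 to $z\mapsto Q(ze^x)$ gives

$$E[Rf(Y)\mid W]=\int_{-s-1}^{-s}\sum_ic_iQ(i^2e^x)\,dx=Q(0)=f(0).$$

Every $J_i$ has length one and lies in $[-s-1,\,-2\beta k-|W|]$. By (3) and the triangle inequality in $L^2$,

$$E[R^2\mid W]\le CK^2e^{(s+1)^2/2}\le CK^2\exp\big\{(2\beta k+2\log K+1)^2\big\}\,e^{W^2}.$$

Finally, $K=m^{o(1)}$ and

$$2\beta k+2\log K+1\le4\sqrt{\beta\log m}+O(\log\log m).$$

This gives the stated $B$. ∎

#### A.2.2. Proof of Theorem 4.1

By Proposition 3.2 and Lemma A.2 with $\alpha=3t$, the likelihood ratio of the counts is

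$$\mathcal L_t=E_0[\mathcal G_{3t}\mid Y]\in L^2(P_0).\tag{4}$$

Both sides of (2) are therefore continuous in $T\in L^2(P_0)$. We may assume that $T$ is elementary and $E_0T=0$. All norms below are taken under $P_0$.

*Step 1: symmetrization.* For $U\subseteq\{1,\dots,r\}$, let $T^U$ be $T$ with all counts in the modules of $U$ replaced by zero. Define

$$g(u)=\binom ru^{-1}\sum_{|U|=u}\big(E_tT^U-E_0T^U\big),\qquad u=0,\dots,r.$$

Suppose that a term of $T$ involves a set $A$ of modules, so that $|A|\le d$. Its contribution depends on $U$ only through $U\cap A$. For a uniform $U$ of size $u$ and $A'\subseteq A$, in falling factorial notation,

$$P(U\cap A=A')=\frac{(u)_{|A'|}\,(r-u)_{|A|-|A'|}}{(r)_{|A|}}.$$

Hence $g$ is a polynomial of degree at most $d$. For large $D$ we have $(d+1)^2<r$, so Lemma A.1 yields

$$|E_tT-E_0T|=|g(0)|\le2\sum_{i=1}^{d+1}|g(i^2)|.\tag{5}$$

It remains to bound $g(u)$ for $1\le u\le(d+1)^2$.

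*Step 2: a silent module hides $t$.* Let $\omega=(X_1,X_2,W_1,\dots,W_r)$. Given $\omega$, the law of the levels and counts does not depend on $t$. The $r$ modules and the remaining counts are conditionally independent. Thus $E[T^U\mid\omega]$ is a function of

$$\omega_U=\big(X_1,X_2,(W_a)_{a\notin U}\big).$$

This Gaussian vector has covariance $\Gamma+tbb^\top$, with $b=(0,0,\mathbf 1/\sqrt N)$. Since $U\neq\emptyset$,

$$\operatorname{Cov}_0\big((W_a)_{a\notin U}\mid X_1,X_2\big)\succeq\operatorname{Cov}\big((\xi_a)_{a\notin U}\big)\succeq\frac1{8r}I.$$

It follows that $b^\top\Gamma^{-1}b\le8r^2/N=4r/m=o(1)$. Let $1+S_U$ be the likelihood ratio of $\omega_U$. Lemma A.2 gives

$$\|S_U\|_4\le Ctr^2/N.\tag{6}$$

Let $R_a$ be the function of Lemma A.3 for module $a$, and put $R_U=\prod_{a\in U}R_a$. With all other counts fixed, $T$ is elementary of order $d$ in any one module. Applying the lemma one module at a time gives $E[R_UT\mid\omega]=E[T^U\mid\omega]$. Consequently,

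$$E_tT^U-E_0T^U=E_0\big[S_U\,E(T^U\mid\omega)\big]=E_0[S_UR_UT].$$

By Cauchy–Schwarz,

$$|g(u)|\le\|T\|_2\,\|\Psi_u\|_2,\qquad \Psi_u=\binom ru^{-1}\sum_{|U|=u}S_UR_U.\tag{7}$$

*Step 3: averaging over modules removes the cost $B$.* Lemma A.3 with $f=1$ gives $E[R_a\mid\omega]=1$. Writing $A=U\cap U'$, we get

$$0\le E[R_UR_{U'}\mid\omega]=\prod_{a\in A}E[R_a^2\mid\omega]\le B^{|A|}\exp\Big(\sum_{a\in A}W_a^2\Big).$$

Under $P_0$, the covariance of $(W_a)_{a\le r}$ has eigenvalues $1/8$ and $(1-\beta)/(2m)\le1/8$. Hence $E_0\exp(2\sum_{a\in A}W_a^2)\le2^{|A|/2}$. Hölder's inequality and (6) now give

$$|E_0[S_UR_US_{U'}R_{U'}]|\le C\,(tr^2/N)^2\,(2B)^{|U\cap U'|}.$$

Fix $U$, and let $U'$ be uniform of size $u$. Then

$$E(2B)^{|U\cap U'|}\le\sum_{A\subseteq U}(2B)^{|A|}P(A\subseteq U')\le\Big(1+\frac{2Bu}r\Big)^u\le\exp\Big(\frac{2Bu^2}r\Big).$$

Our choice of $r$ gives $Bu^2/r\le m^{-\beta+o(1)}\to0$. Thus $\|\Psi_u\|_2\le Ctr^2/N$.

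*Step 4: conclusion.* Combining this bound with (5) and (7),

$$|E_tT-E_0T|\le C(d+1)\,t\,\frac{r^2}N\,\|T\|_2\le t\,D^{-1+34\beta+o(1)}\|T\|_2.$$

This proves (2) for large $D$.

Now let $T$ satisfy the constraints of Definition 2.2 for $\Theta_{12}$. By (4) and Lemma A.2, $(\mathcal L_t-1)/t$ converges in $L^2$ to the score $\partial_t\ell$ at $t=0$. Dividing (2) by $t$ and letting $t\downarrow0$ gives

$$1=|\Theta_{12}'(0)|=|E_0[T\,\partial_t\ell]|\le D^{-1+35/L}\|T\|_2.$$

Hence $v_d(\Theta_{12})\ge D^{2-70/L}$. ∎

### A.3. Proofs for Theorem 4.2

Put $\lambda(x)=e^x/2$ and $\lambda_j=\lambda(X_j)$. We use the following inequality of Brascamp & Lieb (1976). If a probability density on $\mathbb R^p$ is proportional to $e^{-V}$, with $V\in C^2$ and $\nabla^2V\succ0$, then

$$\operatorname{Var}f\le E\big[\nabla f^\top(\nabla^2V)^{-1}\nabla f\big]$$

for every square-integrable $f\in C^1$.

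#### A.3.1. Lemma

**Lemma A.4.** *For $\delta>0$ and $i\in\{1,2\}$, there is a bounded $\psi_i:\mathbb N\to\mathbb R$, depending only on $L$ and $\delta$, with the following property. Put*

$$h_i(x)=E\,\psi_i\big(\mathrm{Poisson}(\lambda(x))\big),\qquad \rho_i(x)=x^i-h_i(x).$$

*Then $\|\lambda_j^{-1/2}\rho_i'(X_j)\|_4\le\delta$ for all $p$, all $\vartheta\in\mathcal C_p(L)$ and all $j$.*

*Proof.* Each $X_j$ has density at most $Ce^{-x^2/(4L)}$. It therefore suffices to approximate $ix^{i-1}$ by $h_i'$ in $L^4(\nu)$, where

$$\nu(dx)=\lambda(x)^{-2}e^{-x^2/(4L)}\,dx$$

is a finite measure. Differentiation gives

$$h_i'=\lambda e^{-\lambda}\sum_{y\ge0}\{\psi_i(y+1)-\psi_i(y)\}\frac{\lambda^y}{y!}.$$

Eventually constant choices of $\psi_i$ thus give every finite linear combination of the functions $\lambda^le^{-\lambda}$, $l\ge1$.

These combinations are dense in $L^4(\nu)$. Indeed, suppose that $f\in L^{4/3}(\nu)$ annihilates them. The function $z\mapsto\int e^{-z\lambda}f\,d\nu$ is holomorphic for $\operatorname{Re}z>0$, and all its derivatives of positive order vanish at $z=1$. It is therefore constant, and its limit as $z\to+\infty$ is zero. Uniqueness of Laplace transforms gives $f=0$. ∎

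#### A.3.2. Proof of Theorem 4.2

The score of $X$ in any parameter direction is a centered quadratic polynomial $q(X)$. The corresponding score of $Y$ is $E[q\mid Y]$, so $I_Y\preceq I_X$. For the reverse bound, assume $\|q\|_2=1$. We show that $\|E[q\mid Y]\|_2\ge c$.

*Step 1: normalization.* Write

$$q(x)=q_0(x)+\sum_ja_jx_j^2,\qquad q_0(x)=x^\top Ax+b^\top x+b_0,$$

where $A$ is symmetric with zero diagonal. With $\bar A=A+\operatorname{diag}(a)$,

$$1=2\operatorname{tr}(\bar A\Sigma\bar A\Sigma)+(E\nabla q)^\top\Sigma\,(E\nabla q).$$

Since $\Sigma\succeq I/L$, we obtain $\|\bar A\|_F^2\le L^2/2$ and $E|\nabla q|^2\le2L$. The vector $g=\nabla q_0(X)=\nabla q(X)-2(a_jX_j)_j$ has Gaussian coordinates. Hence

$$\|A\|_F^2+|a|^2+\sum_j\|g_j\|_4^2\le C.\tag{8}$$

*Step 2: splitting the counts.* Draw $Y_j'\sim\mathrm{Binomial}(Y_j,1/2)$ independently given $Y$, and put $Y''=Y-Y'$. Given $X$, all $Y_j'$ and $Y_j''$ are independent Poisson variables with means $\lambda_j$.

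The negative log-density of $X$ given $Y'$ has Hessian $\Theta+\operatorname{diag}(\lambda_j)\succeq\operatorname{diag}(\lambda_j)$. The Brascamp–Lieb inequality gives

$$\operatorname{Var}(f\mid Y')\le\sum_jE\big[\lambda_j^{-1}(\partial_jf)^2\mid Y'\big].\tag{9}$$

Here $f$ may also depend on $Y'$, and derivatives are taken in $X$.

Apply Lemma A.4 with $\delta\le1$ to be chosen, and set

$$\eta_j=\rho_1(X_j)-E[\rho_1(X_j)\mid Y'].$$

For a fixed vector $u$, let $V=u^\top\eta$ and $\Gamma=\sum_ju_j^2\lambda_j^{-1}\rho_1'(X_j)^2$. Then $\|\Gamma\|_2\le\delta^2|u|^2$. Also $V\in L^4$, because $\rho_1$ has linear growth. Applying (9) to $V^2$ and to $V$ gives

$$EV^4=E\operatorname{Var}(V^2\mid Y')+E\big[\operatorname{Var}(V\mid Y')^2\big]\le4\|V\|_4^2\|\Gamma\|_2+\|\Gamma\|_2^2.$$

Solving this quadratic inequality yields

$$\|u^\top\eta\|_4\le3\delta|u|.\tag{10}$$

*Step 3: an estimable approximation of the score.* Define

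$$\tilde q=q_0(X-\eta)+\sum_ja_jh_2(X_j).$$

Then

$$\partial_j(q-\tilde q)=\rho_1'(X_j)\,g_j+2h_1'(X_j)\,(A\eta)_j+a_j\rho_2'(X_j).$$

We have $\|\lambda_j^{-1/2}h_1'(X_j)\|_4\le\|\lambda_j^{-1/2}\|_4+\delta\le C$. Let $A_j$ denote the $j$-th row of $A$. Hölder's inequality and (10) give

$$\|\lambda_j^{-1/2}\partial_j(q-\tilde q)\|_2\le C\delta\,\big(\|g_j\|_4+|A_j|+|a_j|\big).$$

By (8) and (9), the remainder $\Delta=q-\tilde q-E[q-\tilde q\mid Y']$ satisfies $\|\Delta\|_2\le C\delta$. Fix $\delta$, depending only on $L$, so that $\|\Delta\|_2\le1/2$. The functions $\psi_1,\psi_2$ are now bounded by a constant depending only on $L$.

*Step 4: a statistic correlated with the score.* Put

$$\hat X_j=\psi_1(Y_j'')+E[\rho_1(X_j)\mid Y'],\qquad T=q_0(\hat X)+\sum_ja_j\psi_2(Y_j'')+E[q-\tilde q\mid Y'].$$

Given $(X,Y')$, the $\hat X_j$ are independent with means $X_j-\eta_j$. Since $q_0$ is multilinear,

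$$E[T\mid X,Y']=q-\Delta,\qquad\text{and so}\qquad E[Tq]\ge1/2.$$

Let $\chi_j=\psi_1(Y_j'')-h_1(X_j)$ and $\chi_j'=\psi_2(Y_j'')-h_2(X_j)$. Then

$$T-(q-\Delta)=(g-2A\eta)^\top\chi+\chi^\top A\chi+a^\top\chi'.$$

Given $(X,Y')$, the pairs $(\chi_j,\chi_j')$ are independent, centered and bounded. The three terms thus have second moments at most $CE|g-2A\eta|^2$, $C\|A\|_F^2$ and $C|a|^2$. By (8) and (10), $\|T\|_2\le C$.

Finally, $T$ is a function of $(Y',Y'')$, which is conditionally independent of $X$ given $Y$. Therefore

$$\tfrac12\le E[Tq]=E\big[T\,E(q\mid Y)\big]\le C\,\|E[q\mid Y]\|_2.$$

This proves $I_Y\succeq cI_X$. It follows that $v_p(\Theta_{jk})\le c^{-1}(\Theta_{jj}\Theta_{kk}+\Theta_{jk}^2)\le2L^2/c$. ∎

### A.4. Proofs of Proposition 4.3 and Corollary 4.4

*Proof of Proposition 4.3.* Let $\dot\ell_j$ and $I_j$ be the score and information for $(\mu_j,\sigma_{jj})$ based on $Y_j$. For $j\ne k$, let $\dot\ell_{jk}$ be the score for $\sigma_{jk}$ based on $(Y_j,Y_k)$, and put $i_{jk}=E\dot\ell_{jk}^2$. Let $\kappa_j$ and $\kappa_k$ be the covariances of $\dot\ell_{jk}$ with the bivariate scores for $(\mu_j,\sigma_{jj})$ and $(\mu_k,\sigma_{kk})$.

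The MMLE first solves the univariate score equations, and then the equation for $\sigma_{jk}$. Its influence function $\phi_{jj}$ for $\sigma_{jj}$ is the second coordinate of $I_j^{-1}\dot\ell_j$. For $\sigma_{jk}$ it is

$$\phi_{jk}=i_{jk}^{-1}\big(\dot\ell_{jk}-\kappa_j^\top I_j^{-1}\dot\ell_j-\kappa_k^\top I_k^{-1}\dot\ell_k\big).$$

Taking covariances with the scores shows that $E[\phi_{jk}\nabla_\vartheta\ell]=\nabla_\vartheta\sigma_{jk}$ for all $j,k$.

The marginal parameters lie in the compact sets $\mathcal C_1(L)$ and $\mathcal C_2(L)$. On these sets, Theorem 4.2 bounds the information matrices above and below. Hence $\|\phi_{jk}\|_2\le C$.

The influence function for $\Theta_{jk}$ is

$$-\sum_{l,l'}\Theta_{jl}\Theta_{kl'}\phi_{ll'}\in\mathcal V_2.$$

Each row of $\Theta$ has Euclidean norm at most $L$ and at most $D+1$ nonzero entries. Its $\ell_1$ norm is therefore at most $L\sqrt{D+1}$. By the triangle inequality, the influence function has $L^2$ norm at most $C(D+1)$. ∎

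*Proof of Corollary 4.4.* (i) By (4) and Lemma A.2, for $t\le1/24$,

$$\|\mathcal L_t-1-tf\|_2\le Ct^2,\qquad f=E_0\big[\tfrac32(\zeta^2-1)\mid Y\big].$$

Theorem 4.2 gives $\|f\|_2\ge c$, and Jensen's inequality gives $\|f\|_4\le C$. By Hölder's inequality, $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge c$.

So the total variation distance between $P_t$ and $P_0$ is at least $ct-Ct^2$. Choose $t_0=t_0(L)$ to make this a positive constant. By Hoeffding's inequality, the frequency of an event attaining the distance gives a test whose errors sum to at most $0.01$ with $n_0(L)$ cells. The likelihood ratio test minimizes this sum.

(ii) We use the tensorization argument of Brennan et al. (2021). Let $\Pi$ be the orthogonal projection onto $\mathcal V_d$. By (2),

$$\|\Pi\mathcal L_{t_0}\|_2^2=1+\|\Pi\mathcal L_{t_0}-1\|_2^2\le1+D^{-2+70/L}.$$

The statistic $T$ lies in the Hilbert tensor power $\mathcal V_d^{\otimes n}$. The projection of $\mathcal L_{t_0}^{\otimes n}$ onto this space is $(\Pi\mathcal L_{t_0})^{\otimes n}$. Therefore

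$$(E_{t_0}T-E_0T)^2=\big\langle T-E_0T,\ (\Pi\mathcal L_{t_0})^{\otimes n}-1\big\rangle^2\le\big\{(1+D^{-2+70/L})^n-1\big\}\operatorname{Var}_0T,$$

which implies the claim. ∎
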